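# A Variable Metric Method for Uniformly Convex Linearly Constrained Problems, with an Explicit Superlinear Rate and a Bound on the Number of Active Set Changes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A BFGS active set method is given for minimizing a uniformly convex function with bounded, Lipschitz continuous Hessian subject to $m$ inequalities $Ax\le b$ in $n$ variables. Neither linear independence of the active constraints nor strict complementarity is assumed. The method uses no second derivatives and releases constraints by projected gradient steps.

The total number of projections and of changes of the active set is bounded by a polynomial in $m$, $n$, the condition number $\kappa$ of the objective, and $\log\chi$. Here $\chi$ depends only on $A$, and for integer $A$ its logarithm is polynomially bounded in the encoding length of $A$. The bound does not depend on $b$, on the starting point, or on the slacks and multipliers at the solution.

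Unless the method terminates, it converges Q-superlinearly with eventual unit steps. Once $k$ exceeds an explicit polynomial threshold, the relative error after $k$ cycles is at most $\exp(-k^2/C)$, where $C=O\big(n^2(m+n+\log(\kappa\chi))\big)$.

AMS Subject Classification: 90C30, 90C53, 90C60

Key Words: linear inequality constraints, BFGS method, degeneracy, active set complexity, superlinear convergence

## SIGNIFICANCE AND EXPLANATION

An active set method minimizes the objective on one face of a polyhedron at a time. Classical theorems say that it eventually stays on one face and then converges fast. They do not say how much work is spent elsewhere, and that work can be exponential in the number of variables. The method of this paper changes faces only polynomially often, in the sense stated in the abstract. Its superlinear error bound remains valid when some optimal slacks or multipliers are arbitrarily small.

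## 1. Introduction

Variable metric methods for linear constraints go back to Goldfarb [5]. Ritter [16] gave a factorized BFGS method which adds and drops single constraints. He proved that it converges superlinearly and eventually takes unit steps. His assumptions are that the objective is uniformly convex with bounded, Lipschitz continuous Hessian, and that the active constraint gradients are linearly independent at every feasible point. Hager and Zhang [7] alternate between gradient projection and minimization on a face, as Moré and Toraldo [13] had done for quadratic programs with bounds. They show that the projection phase is eventually abandoned, given linear independence and a strong second order condition at the solution. Burke and Moré [2] treat identification of the exposed face without linear independence.

These results are asymptotic. The explicit identification bounds in [1] and [14] deteriorate as the margin of strict complementarity tends to zero.

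Explicit superlinear rates for the unconstrained BFGS method were obtained locally by Rodomanov and Nesterov [18], and globally by Jin, Jiang and Mokhtari [9] and by Rodomanov [17]. Recently Jin and Yu [10] proved the bound $(C/k)^k$ for linear equality constraints and named inequality constraints as a subject for further work. The proximal SR1 methods of Wang, Fadili and Ochs [21] do cover inequalities, but solve a subproblem over the whole feasible set at every iteration. All these bounds have the form $\exp(-\Theta(k\log k))$. Kumada, Marumo and Takeda [12] obtain $\exp(-\Omega(k^2))$ and faster rates, but for unconstrained problems and with the use of the Hessian.

In this paper Ritter's method is changed in two places. When his test calls for dropping a constraint, a projected gradient step is taken. After such a step, and whenever a constraint is added, the metric is reset. Under his assumptions on the objective, and without linear independence, we recover both conclusions of his theorem and prove two more.

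- The number of projections, of active set changes and of non-unit steps is polynomially bounded. Every other cycle costs one function value, one gradient and $O(n^2+mn)$ operations.
- Beyond a polynomial threshold, the relative error is at most $\exp(-k^2/C)$.

The polynomials involve $m$, $n$, $\kappa$, $\log\chi$ and, for the non-unit steps and the threshold, the logarithm of a scaled initial error. They involve no slack and no multiplier. Some change in the method is necessary, because the original one can require $2^n-1$ cycles (see the end of Section 4).

Bounds that depend on $A$ but not on $b$ originate with Tardos [19] and were extended to strictly convex quadratic programs in [6]. Our counting argument adapts an idea found there and in the layered method of Vavasis and Ye [20]: only a few orders of magnitude in the data matter. On each face we need an estimate for the unconstrained BFGS method (Lemma 6). It serves as a tool, and no priority is claimed for it. We prove it in full because we know of no published reference. The first two parts of that proof follow Powell [15], Byrd and Nocedal [3], and [9].

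## 2. General description of the algorithm

The problem is to minimize $F(x)$ over the nonempty polyhedron
$$R=\{x\in E^n \mid a_i'x\le (b)_i,\ i=1,\dots,m\},$$
where $m\ge1$ and the rows of $A$ are scaled so that $\|a_i\|=1$. We write $g_j=\nabla F(x_j)$ and denote the Hessian by $G(x)$.

**Assumption 1:** $F$ is twice continuously differentiable, and there are constants $0<\mu\le\eta$ and $L\ge 0$ with
$$\mu I\preceq G(x)\preceq\eta I,\qquad \|G(x)-G(y)\|\le L\|x-y\|\qquad\text{for all }x,y\in E^n .$$

Let $z$ be the unique solution, and put $g^*=\nabla F(z)$ and $\kappa=\eta/\mu$.

The constraint matrix enters the estimates through its dimensions and one further number, which the algorithm does not use. Consider all bases of $E^n$ that can be selected from $a_1,\dots,a_m$ and the coordinate unit vectors. Let $\mathcal H$ be the union of their dual bases. This is a finite set which spans $E^n$. Let $\chi$ be the least number with the following two properties:

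- $\|h\|\le\chi$ for all $h\in\mathcal H$;
- $\sum|c_i|\le\chi$ whenever $h=\sum c_ih_i$, where $h\in\mathcal H$ and the $h_i\in\mathcal H$ are linearly independent.

Then $1\le\chi<\infty$. Any linearly independent set of rows can be completed by unit vectors to a basis, so for such rows
$$w=\sum\omega_ia_i\quad\text{implies}\quad|\omega_i|\le\chi\|w\| .\tag{2.1}$$

**Lemma 1:** Suppose that, before scaling, $A$ is an integer matrix whose subdeterminants have absolute value at most $\Theta$. Then $\chi\le(n\Theta)^{n+2}$.

**Proof:** Appending unit rows preserves the bound $\Theta\ge1$. By the adjugate formula, each $h\in\mathcal H$ is $\omega w$, where $w$ is an integer vector with entries bounded by $\Theta$ and $\Theta^{-1}\le|\omega|\le\sqrt n\,\Theta$. Hence $\|h\|\le n\Theta^2$.

If $h=\sum c_ih_i$ with independent $h_i=\omega_iw_i$, then $w=\sum(c_i\omega_i/\omega)w_i$. Cramer's rule and Hadamard's inequality give $|c_i\omega_i/\omega|\le(\sqrt n\,\Theta)^n$. Therefore $\sum|c_i|\le n^{3/2}\Theta^2(\sqrt n\,\Theta)^n\le(n\Theta)^{n+2}$. ∎

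For an iterate $x_j$, let $I_j$ be the set of active indices and let
$$T_j=\{x\mid a_i'x=0,\ i\in I_j\}.$$
A *working set* at $x_j$ is a set $W_j\subset I_j$ whose rows form a basis of $T_j^\perp$. We write $\operatorname{cone}W$ for the set of nonnegative combinations of the $a_i$, $i\in W$. Decompose
$$g_j=\sum_{i\in W_j}\lambda_{ij}a_i+\hat g_j,\qquad \hat g_j\in T_j,\qquad \lambda_j=\max\big(\{0\}\cup\{\lambda_{ij}\mid i\in W_j\}\big).\tag{2.2}$$
As in [16], the current face is left only if
$$\|\hat g_j\|\le\gamma_j\lambda_j ,\tag{2.3}$$
and the tolerance $\gamma_j$ is reduced each time this happens.

If (2.3) holds, $x_{j+1}$ is the projection of $x_j-g_j/\beta$ onto $R$, for a suitable $\beta>0$. The vector $\beta(x_j-x_{j+1})-g_j$ then belongs to $\operatorname{cone}I_{j+1}$. By Carathéodory's theorem it is a nonnegative combination of independent active rows. We complete these rows to the new working set. This choice replaces the assumption of linear independence.

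If (2.3) fails, we search along $-s_j$, where $s_j=H_jg_j$. The symmetric matrix $H_j$ is positive definite on $T_j$ and vanishes on $T_j^\perp$. Fix $0<\delta_1<\delta_2<1$ with $\delta_1<1/2$. A step size $\sigma>0$ is *admissible* if
$$F(x_j-\sigma s_j)\le F(x_j)-\delta_1\sigma g_j's_j,\qquad \nabla F(x_j-\sigma s_j)'s_j\le\delta_2\,g_j's_j .\tag{2.4}$$
Admissible steps exist because $F$ is bounded below. If the step meets no new constraint, we put $p_j=x_{j+1}-x_j$ and $y_j=g_{j+1}-g_j$ and make the BFGS update
$$H_{j+1}=\Big(I-\frac{p_jy_j'}{p_j'y_j}\Big)H_j\Big(I-\frac{y_jp_j'}{p_j'y_j}\Big)+\frac{p_jp_j'}{p_j'y_j}.\tag{2.5}$$

## 3. Detailed statement of the algorithm

Choose any $x_0\in R$ and $\beta_0>0$, and set $\gamma_0=1$. We take $\mu\le\beta_0\le\eta$. This can always be arranged by enlarging the interval $[\mu,\eta]$. It holds without enlargement if $\beta_0=\|\nabla F(x)-\nabla F(y)\|/\|x-y\|$ for some $x\ne y$.

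To *reset* $H_{j+1}$ means to set it equal to $\beta_0^{-1}$ times the orthogonal projector onto $T_{j+1}$. Cycle $0$ begins with Step 2, and every later cycle begins with Step 1.

**Step 1: Choice of the type of cycle.** Compute (2.2). If (2.3) holds, go to Step 2. Otherwise go to Step 3.

**Step 2: Projection cycle.** Let $\beta_{j+1}$ be the first number $\beta$ among $\beta_j,2\beta_j,4\beta_j,\dots$ for which the projection $x_{j+1}$ of $x_j-g_j/\beta$ onto $R$ satisfies
$$F(x_{j+1})\le F(x_j)+g_j'(x_{j+1}-x_j)+\tfrac\beta2\|x_{j+1}-x_j\|^2 .\tag{3.1}$$
If $x_{j+1}=x_j$, stop. Otherwise choose a working set $W_{j+1}$ with
$$\beta_{j+1}(x_j-x_{j+1})-g_j\in\operatorname{cone}W_{j+1}.\tag{3.2}$$
Set $\gamma_{j+1}=\gamma_j/2$, reset $H_{j+1}$, and begin the next cycle.

**Step 3: Variable metric cycle.** Put $s_j=H_jg_j$ and
$$\sigma_j^*=\sup\{\sigma\mid x_j-\sigma s_j\in R\}.$$
Find an admissible $\hat\sigma_j$, taking $\hat\sigma_j=1$ whenever $1$ is admissible. Set
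$$\sigma_j=\min\{\hat\sigma_j,\sigma_j^*\},\qquad x_{j+1}=x_j-\sigma_js_j,\qquad\beta_{j+1}=\beta_j,\qquad\gamma_{j+1}=\gamma_j .$$

*Case 1:* $\sigma_j<\sigma_j^*$. Put $W_{j+1}=W_j$ and compute $H_{j+1}$ from (2.5).

*Case 2:* $\sigma_j=\sigma_j^*$. Extend $W_j$ to a working set $W_{j+1}$ at $x_{j+1}$ and reset $H_{j+1}$.

In either case begin the next cycle.

**Remark:**

i) Inequality (3.1) holds for $\beta\ge\eta$. Thus $\beta_j\le2\eta$, and $\beta$ is doubled at most $\log_2(2\kappa)$ times in all.

ii) If a factorization of the working rows is stored, a cycle in Case 1 with $\sigma_j=1$ needs one function value, one gradient and $O(n^2+mn)$ arithmetic operations.

iii) An equality constraint may be entered as two inequalities.

## 4. Superlinear convergence

The iterates are feasible and $F(x_j)$ is nonincreasing. In Case 2 the latter follows from (2.4) and convexity. The algorithm stops at $x_j$ exactly when $x_j=z$: at $z$ we have $\hat g_j=0$, so Step 2 is entered, and $z$ is the only fixed point of that step. A final cycle in which the algorithm stops is disregarded below.

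All constants implied by $O(\cdot)$ depend only on $\delta_1$ and $\delta_2$. We write $\log^+t=\max\{0,\log t\}$ and put
$$e_j=\|x_j-z\|,\qquad\Delta_j=F(x_j)-F(z)\ge\tfrac\mu2e_j^2,$$
and, for $j\ge1$,
$$\rho_j=\operatorname{dist}(-g^*,\operatorname{cone}W_j),\qquad r_j=\|\hat g_j\|+n\lambda_j .$$
The number $\rho_j$ measures how far the working set is from carrying a Kuhn–Tucker multiplier for $z$.

**Lemma 2:** For $j\ge1$,
$$\|\hat g_j\|\le\rho_j+\eta e_j,\qquad\lambda_j\le\chi(\rho_j+\eta e_j),\tag{4.1}$$
$$\Delta_j\le r_j^2/(2\mu),\qquad\rho_j\le r_j+\eta e_j .\tag{4.2}$$
In a variable metric cycle, $\rho_{j+1}\le\rho_j$. If $j\ge0$ is a projection cycle, then
$$\Delta_{j+1}\le\eta e_j^2,\qquad\Delta_{j+1}\le\Big(1-\frac1{8\kappa}\Big)\Delta_j,\qquad\rho_{j+1}\le5\eta e_j,\tag{4.3}$$
and for all $l>j$
$$e_l\le2\kappa e_j,\qquad\rho_l\le10\kappa\eta e_j,\qquad\|\hat g_l\|\le12\kappa\eta e_j .\tag{4.4}$$

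**Proof:** Let $v=\sum v_ia_i$, with $v_i\ge0$, be the point of $\operatorname{cone}W_j$ nearest to $-g^*$. Then $\|g_j+v\|\le\rho_j+\eta e_j$. The decomposition
$$g_j+v=\hat g_j+\sum(\lambda_{ij}+v_i)a_i$$
is orthogonal, so (4.1) follows from (2.1).

Separating the multipliers by sign, write $g_j=w-v$, now with $\|w\|\le r_j$ and another $v\in\operatorname{cone}W_j$. Since $v'(z-x_j)\le0$,
$$F(z)\ge F(x_j)+w'(z-x_j)+\tfrac\mu2e_j^2\ge F(x_j)-r_j^2/(2\mu).$$
Also $\rho_j\le\|g^*+v\|\le\eta e_j+r_j$. This proves (4.2). In a variable metric cycle $W_j\subset W_{j+1}$, whence $\rho_{j+1}\le\rho_j$.

In a projection cycle, $x_{j+1}$ minimizes over $R$ the quadratic on the right of (3.1), with $\beta=\beta_{j+1}\le2\eta$. By (3.1) and the convexity of $F$,
$$F(x_{j+1})+\tfrac\beta2\|y-x_{j+1}\|^2\le F(y)+\tfrac\beta2\|y-x_j\|^2\qquad\text{for all }y\in R .$$
The choice $y=z$ gives $\Delta_{j+1}\le\eta e_j^2$ and $e_{j+1}\le e_j$. The choice $y=x_j+t(z-x_j)$ gives $\Delta_{j+1}\le(1-t+2\kappa t^2)\Delta_j$, and we take $t=1/(4\kappa)$. By (3.2),
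$$\rho_{j+1}\le\|g^*-g_j\|+\beta\|x_j-x_{j+1}\|\le5\eta e_j .$$

Finally, for $l>j$ we have $e_l^2\le2\Delta_{j+1}/\mu\le2\kappa e_j^2$. If $i\ge j$ is the last projection cycle before $l$, then $\rho_l\le5\eta e_i\le10\kappa\eta e_j$. The last part of (4.4) follows from (4.1). ∎

There may be exponentially many working sets. The next lemma shows that the corresponding distances have at most $n$ different orders of magnitude.

**Lemma 3:** There are $n$ intervals of the form $[t,n\chi^2t]$ whose union contains every positive number $\operatorname{dist}(-g^*,\operatorname{cone}W)$, where $W$ ranges over the sets of linearly independent rows.

**Proof:** For $q=1,\dots,n$ choose $h_q\in\mathcal H$ outside $\operatorname{span}\{h_1,\dots,h_{q-1}\}$ so that $t_q=|h_q'g^*|$ is as small as possible. Then $t_1\le\dots\le t_n$. Given $h\in\mathcal H$, let $q$ be the least index with $h\in\operatorname{span}\{h_1,\dots,h_q\}$. The choice of $h_q$ and the definition of $\chi$ yield
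$$t_q\le|h'g^*|\le\chi t_q .\tag{4.5}$$

Now complete the rows in $W$ by unit vectors to a basis, and expand $-g^*$ in this basis. Each coefficient is $-h'g^*$ for the corresponding dual vector $h\in\mathcal H$. Call a coefficient *wrong* if it is negative or belongs to one of the added unit vectors. Let $t$ be the largest modulus of a wrong coefficient, with $t=0$ if there is none.

Deleting the wrong terms produces a point of $\operatorname{cone}W$, so the distance is at most $nt$. On the other hand, if $h$ corresponds to a wrong coefficient, then $|h'(-g^*-v)|\ge|h'g^*|$ for every $v\in\operatorname{cone}W$. So the distance is at least $t/\chi$. By (4.5), a positive distance lies in one of the intervals $[t_q/\chi,\,n\chi t_q]$. ∎

Denote the optimal slacks by $d_i=(b)_i-a_i'z$, and put
$$\theta=\frac1{2n\kappa\chi}.$$

**Lemma 4:** If $j\ge1$ and no $d_i$ lies in $[\theta e_j,e_j]$, then $\|\hat g_j\|\ge\mu e_j/2$.

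**Proof:** We may assume $e_j>0$. Let $v=x_j-z$. For $i\in I_j$ we have $0\le d_i=a_i'v\le e_j$, and therefore $a_i'v<\theta e_j$. If $d_i=0$, then $a_i'v\le0$.

Let $w$ be the projection of $v$ onto the cone
$$\{x\in T_j\mid a_i'x\le0\text{ for all }i\text{ with }d_i=0\}.$$
Then $\|w\|\le e_j$, $(v-w)'w=0$, and $v-w$ lies in the polar cone. The polar cone is generated by the vectors $\pm a_i$ with $i\in I_j$ and the vectors $a_i$ with $d_i=0$. Each generator has inner product at most $\theta e_j$ with $v$.

Write $v-w$ as a nonnegative combination of independent generators. By (2.1),
$$\|v-w\|^2=(v-w)'v\le n\chi\|v-w\|\,\theta e_j ,$$
so $\|v-w\|\le e_j/(2\kappa)$. Since $w$ is a feasible direction at $z$, we have $(g^*)'w\ge0$. Since $w\in T_j$,
$$\|\hat g_j\|\,e_j\ge g_j'w\ge(g_j-g^*)'w\ge\mu e_j^2-\eta e_j\|v-w\|\ge\tfrac\mu2e_j^2 .\qquad∎$$

We can now count the projection cycles. For $i=1,\dots,m$, let $J_i$ be the set of projection cycles $j$ with $\theta e_j\le d_i\le e_j$. Let $J_0$ consist of the remaining projection cycles. Put
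$$\ell=\log(3n\kappa\chi).$$

**Lemma 5:** $|J_i|=O(\kappa\ell)$ for $i=1,\dots,m$, and $|J_0|\le n+O(\ell)$.

**Proof:** Let $i\ge1$. Let $j$ be the first and $l$ the $q$th element of $J_i$, where $q\ge2$. Then $d_i\ge\theta e_j>0$. At least $q-2$ projection cycles lie strictly between $j$ and $l$, so (4.3) gives
$$\tfrac\mu2d_i^2\le\Delta_l\le\exp\Big(-\frac{q-2}{8\kappa}\Big)\eta e_j^2\le\exp\Big(-\frac{q-2}{8\kappa}\Big)\frac{\eta d_i^2}{\theta^2}.$$
Hence $q\le2+8\kappa\log(2\kappa/\theta^2)=O(\kappa\ell)$.

Each projection cycle halves $\gamma_j$. Thus only $O(\ell)$ projection cycles have $\gamma_j>(24n\kappa^2\chi^3)^{-1}$, and cycle $0$ is among them. Let $j$ be any other element of $J_0$. Lemma 4, (2.3) and (4.1) imply
$$\tfrac\mu2e_j\le\|\hat g_j\|\le\gamma_j\chi(\rho_j+\eta e_j),$$
and consequently $\rho_j\ge11n\kappa\chi^2\eta e_j>0$. By (4.4),
$$\rho_j>n\chi^2\rho_l\qquad\text{for all }l>j .$$
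The numbers $\rho_j$ of two such cycles therefore cannot lie in the same interval of Lemma 3. So there are at most $n$ such cycles. ∎

Between two resets the algorithm is the unconstrained BFGS method on an affine subspace. In the next lemma and its proof, $x_j$, $g_j$ and $\Delta_j$ refer to the unconstrained problem.

**Lemma 6:** Let $f$ satisfy Assumption 1 on $E^d$, where $1\le d\le n$. Let $q\le\infty$. For $0\le j<q$ suppose that $g_j\ne0$ and
$$x_{j+1}=x_j-\sigma_js_j,\qquad s_j=H_jg_j,$$
where $\sigma_j$ is admissible and equals $1$ whenever $1$ is admissible. Suppose that $H_j$ is updated by (2.5) and that $\mu I\preceq H_0^{-1}\preceq\eta I$. Put
$$\Lambda=\log\big(3\kappa(1+L\|g_0\|/\mu^2)\big),\qquad K_0=\kappa(n+\kappa)\Lambda .$$
Then:

i) $\sigma_j\ne1$ for at most $O(K_0)$ indices $j$.

ii) If $q<\infty$ and $g_q\neq0$, then $q=O\Big(K_0+\sqrt{n\log^+(\|g_0\|/\|g_q\|)}\Big)$.

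iii) If $q=\infty$, then $\{x_j\}$ converges Q-superlinearly to the minimizer $x_*$ of $f$.

**Proof:** Put $B_j=H_j^{-1}$ and $\psi(B)=\operatorname{tr}B-\log\det B-d\ge0$. We use the standard identities
$$B_{j+1}=B_j-\frac{B_jp_jp_j'B_j}{p_j'B_jp_j}+\frac{y_jy_j'}{p_j'y_j},\qquad\det B_{j+1}=\frac{p_j'y_j}{p_j'B_jp_j}\det B_j .\tag{4.6}$$
Sums below extend over the indices for which their terms are defined.

*Part 1: Linear convergence.* Let
$$\pi_j=\frac{\|B_jp_j\|^2}{\eta\,p_j'B_jp_j}=\frac{\|g_j\|^2}{\eta\,g_j's_j},\qquad\zeta_j=\frac{p_j'B_jp_j}{p_j'y_j}\le\kappa\pi_j .$$
Since $\|y_j\|^2\le\eta\,p_j'y_j$, (4.6) gives $\operatorname{tr}B_j\le(n+j)\eta$ and
$$\psi(B_{j+1}/\eta)-\psi(B_j/\eta)\le1-\pi_j+\log\zeta_j\le\log(\zeta_j/\pi_j).$$
Now $\psi(B_0/\eta)\le n\log\kappa$ and $t\ge1+\log t$. It follows that
$$\psi(B_j/\eta)\le(n+j)\log\kappa,\qquad\sum_{i<j}\zeta_i/\pi_i\ge j-n\log\kappa .$$

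The second inequality in (2.4) gives $\sigma_j\ge(1-\delta_2)\zeta_j$. The first one, together with $\|g_j\|^2\ge2\mu\Delta_j$, then gives
$$\Delta_j-\Delta_{j+1}\ge\frac{2\delta_1(1-\delta_2)}{\kappa}\,\frac{\zeta_j}{\pi_j}\,\Delta_j .$$
Hence
$$\Delta_j\le\Delta_0\exp\big(-2\delta_1(1-\delta_2)(j-n\log\kappa)/\kappa\big).\tag{4.7}$$

Fix $\tau\in(0,1/20]$, depending only on $\delta_1$ and $\delta_2$, such that
$$1+\tau\le2(1-\delta_1)(1-\tau),\qquad2\tau\le\delta_2(1-\tau).$$
The numbers $\varepsilon_j=3L\mu^{-3/2}\sqrt{2\kappa\Delta_j}$ are nonincreasing, and $\varepsilon_0\le3\sqrt\kappa\,L\|g_0\|/\mu^2$. By (4.7) there is $j_1=O((n+\kappa)\Lambda)$ with $\sum_{j\ge j_1}\varepsilon_j\le\tau$. If $q\le j_1$, there is nothing more to prove.

*Part 2: Unit steps.* In Parts 2 and 3 we use the variable $\nabla^2f(x_*)^{1/2}(x-x_*)$, keeping the same letters. The method is invariant under this substitution. The minimizer is now $0$, and the Hessian there is $I$.

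We have $\|x_j\|\le\sqrt{2\kappa\Delta_j}$. On the ball of radius $3\sqrt{2\kappa\Delta_j}$ about $0$, the Hessian differs from $I$ by at most $\varepsilon_j$. In particular $y_j=\bar G_jp_j$ with a symmetric $\bar G_j$ satisfying $\|\bar G_j-I\|\le\varepsilon_j$. For $j\ge j_1$, both $2\Delta_j/\|x_j\|^2$ and $\|g_j\|/\|x_j\|$ lie in $[1-\tau,1+\tau]$ if $x_j\ne0$. Thus
$$\Delta_{j+1}/\Delta_j\le2\|g_{j+1}\|^2/\|g_j\|^2 .\tag{4.8}$$

By Part 1, the transformed matrices satisfy $\operatorname{tr}B_j\le\kappa(n+j)$ and $-\log\det B_j\le n+(n+j)\log\kappa$. So $\psi(B_{j_1})=O(K_0)$. Put
$$u_j=s_j/\|s_j\|,\qquad\omega_j=u_j'B_ju_j,\qquad\xi_j=\|B_ju_j-u_j\|=\|g_j-s_j\|/\|s_j\| .$$
For $j\ge j_1$, (4.6) gives
$$\psi(B_{j+1})\le\psi(B_j)+3\varepsilon_j-\Big[\omega_j-1-\log\omega_j+\frac{\|B_ju_j-\omega_ju_j\|^2}{\omega_j}\Big].$$
The bracket exceeds $1/8$ if $\omega_j\notin[1/2,2]$. Otherwise it is at least $\xi_j^2/8$, because $\xi_j^2=(\omega_j-1)^2+\|B_ju_j-\omega_ju_j\|^2$. Therefore
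$$\sum_{j\ge j_1}\min\{1,\xi_j^2\}=O(K_0),\qquad\psi(B_j)=O(K_0)\quad(j\ge j_1).\tag{4.9}$$

Call an index $j$ with $j_1\le j<q$ *good* if $\xi_j\le\tau$. All but $O(K_0)$ indices are good. For good $j$ we have $g_j's_j\ge(1-\tau)\|s_j\|^2$ and $\|s_j\|\le\|g_j\|/(1-\tau)\le2\|x_j\|$. Thus $x_j-s_j$ lies in the ball above, and
$$f(x_j-s_j)-f(x_j)\le-g_j's_j+\tfrac{1+\tau}2\|s_j\|^2,\qquad\|\nabla f(x_j-s_j)\|\le(\xi_j+\varepsilon_j)\|s_j\| .$$
By the choice of $\tau$, the unit step is admissible. This proves i). It also shows that
$$\|g_{j+1}\|\le2(\xi_j+\varepsilon_j)\|g_j\|\qquad\text{for good }j.\tag{4.10}$$
If $q=\infty$, then $\xi_j+\varepsilon_j\to0$, and iii) follows.

By (4.8) and (4.10), a good step multiplies $\Delta_j$ by at most $32\tau^2<\exp(-2)$. Consequently
$$\varepsilon_j\le\exp(O(K_0)-j)\qquad(j\ge j_1).\tag{4.11}$$
If $\nu_1,\dots,\nu_d$ are the eigenvalues of $H_j$, where $j\ge j_1$, then (4.9) also gives
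$$\sum_i\log^+\nu_i\le\psi(B_j)+n=O(K_0).\tag{4.12}$$

*Part 3: Counting slow steps.* Let $t\ge5$ and $\delta=\exp(-t)$. We claim that
$$\Delta_{j+1}\le\delta\Delta_j\quad\text{for all but }O(K_0+nt)\text{ indices }j<q.\tag{4.13}$$

Put $D_j=H_j-I$ and $Q_j=I-u_ju_j'$. By (2.5) there is an absolute constant $c_0\ge1$ with
$$\|D_{j+1}-Q_jD_jQ_j\|\le c_0\varepsilon_j(1+\|H_j\|)\qquad(j\ge j_1).$$
By (4.11) and (4.12) we can choose $j_2\ge j_1$ with $j_2=O(K_0+t)$ and
$$\sum_{j\ge j_2}c_0\varepsilon_j(1+\|H_j\|)\le\delta .$$
If $q\le j_2$, the claim is trivial. Otherwise define
$$\tilde D_{j_2}=D_{j_2},\qquad\tilde D_{j+1}=Q_j\tilde D_jQ_j,$$
$$M_{j_2}=I+\delta^{-2}D_{j_2}^2,\qquad M_{j+1}=Q_jM_jQ_j+u_ju_j' .$$
Then $\|D_j-\tilde D_j\|\le\delta$. Since $(Q_j\tilde D_jQ_j)^2\preceq Q_j\tilde D_j^2Q_j$, induction gives $M_j\succeq I+\delta^{-2}\tilde D_j^2$.

Let $Y_j=M_j^{-1}$ and $Z_j=I-Y_j\succeq0$, and write $\|v\|_Y=(v'Yv)^{1/2}$. The last matrix inequality implies $\|\tilde D_jv\|_{Y_j}\le\delta\|v\|$ for all $v$. For good $j\ge j_2$ we have $p_j=-H_jg_j$, so
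$$g_{j+1}=-D_jg_j+(y_j-p_j),\qquad\|y_j-p_j\|\le\varepsilon_j\|H_j\|\,\|g_j\|\le\delta\|g_j\| .$$
It follows that
$$\|g_{j+1}\|_{Y_j}\le3\delta\|g_j\| .\tag{4.14}$$

We show next that the left side is usually comparable with $\|g_{j+1}\|$. Put $\alpha_j=u_j'Z_ju_j$. The matrix $M_{j+1}$ is the update (2.5) of $M_j$ with the pair $(u_j,u_j)$. By (4.6), therefore, $\det M_{j+1}=(1-\alpha_j)\det M_j$. Since $\det M_j\ge1$, (4.12) yields
$$\sum_{j\ge j_2}\alpha_j\le\log\det M_{j_2}\le2nt+O(K_0).\tag{4.15}$$
Again by (4.6),
$$v'Y_{j+1}v=\min_\omega\|v-\omega u_j\|_{Y_j}^2+(u_j'v)^2\le\|Q_jv\|_{Y_j}^2+(u_j'v)^2 ,$$
that is, $\|Q_jv\|_{Z_j}\le\|v\|_{Z_{j+1}}$. Taking $v=u_{j+1}$, we obtain
$$\|u_{j+1}\|_{Z_j}\le\sqrt{\alpha_{j+1}}+\sqrt{\alpha_j}.$$

Suppose that $j\ge j_2$, that $j$ and $j+1$ are good, and that $\alpha_j,\alpha_{j+1}\le1/16$. By (4.9) and (4.15), this excludes only $O(K_0+nt)$ indices. Then $\|u_{j+1}\|_{Y_j}^2\ge3/4$, and so
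$$\|g_{j+1}\|_{Y_j}\ge\big(\tfrac{\sqrt3}2-\tau\big)\|s_{j+1}\|\ge\tfrac12\|g_{j+1}\| .$$
With (4.14) and (4.8) this gives $\Delta_{j+1}\le72\delta^2\Delta_j\le\delta\Delta_j$, which proves (4.13).

Let $c\ge1$ be the constant implied in (4.13). If $q<20cK_0$, then ii) holds. Otherwise take $t=q/(4cn)$, which is at least $5$ because $K_0\ge n$. At least $q/2$ steps then satisfy (4.13), and no step increases $\Delta_j$. In the original variables,
$$\frac{q^2}{8cn}\le\log\frac{\Delta_0}{\Delta_q}\le\log\kappa+2\log\frac{\|g_0\|}{\|g_q\|}.$$
Since $\sqrt{n\log\kappa}\le K_0$, assertion ii) follows. ∎

We return to the constrained problem.

**Theorem:** Let Assumption 1 hold. Apply the algorithm of Section 3, with $\mu\le\beta_0\le\eta$, from any point $x_0$ of any nonempty polyhedron $R$. With $\ell=\log(3n\kappa\chi)$, put
$$P=n+m\kappa\ell,\qquad N=m+n+\ell,\qquad K=\kappa(n+\kappa)\log\Big(3\kappa\Big(1+\frac{L\|x_0-z\|}{\mu}\Big)\Big).$$
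There is a constant $c$, depending only on $\delta_1$ and $\delta_2$, for which the following statements hold.

i) At most $cP$ projections onto $R$ are computed, and the active set changes at most $cnP$ times.

ii) All but at most $cnPK$ cycles are variable metric cycles with $\sigma_j=1$ and $I_{j+1}=I_j$.

iii) Every iterate $x_k$ with $k\ge cnP\big(K+\sqrt{nP}\big)$ satisfies
$$\|x_k-z\|\le\Big(\frac{2(F(x_k)-F(z))}{\mu}\Big)^{1/2}\le\|x_0-z\|\exp\Big(-\frac{k^2}{c\,n^2N}\Big).$$

iv) Either the algorithm stops at $z$, or $x_j\to z$ and $\|x_{j+1}-z\|/\|x_j-z\|\to0$.

**Proof:** By Lemma 5 the number $\nu$ of projection cycles is $O(P)$. Remark i) of Section 3 bounds the additional trial projections.

Call a maximal sequence of consecutive variable metric cycles with the same subspace $T_j$ a *run*. Case 2 lowers $\dim T_j$, and a variable metric cycle requires $\dim T_j\ge1$. Hence each projection cycle is followed by at most $n$ runs before the next projection cycle, and there are at most $n\nu$ runs in all. The active set can change only in a projection cycle or in the last cycle of a run. This proves i).

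A run starts with a reset matrix, and all its cycles except possibly the last belong to Case 1. In (2.5), $y_j$ may be replaced by its projection onto $T_j$. Thus Lemma 6 applies to these cycles, with $f$ the restriction of $F$ to $x_j+T_j$ and with gradients $\hat g_j$. By (4.4) for cycle $0$, we have $\|\hat g_j\|\le12\kappa\eta e_0$. So $K_0=O(K)$ for every run, and ii) follows from Lemma 6 i).

To prove iii) we must connect the progress made on different faces. Put
$$\Gamma=12\kappa^2(n+1)2^\nu,\qquad\text{so that}\qquad\log\Gamma=O(P).$$
In a variable metric cycle $j$ the test (2.3) fails and $\gamma_j\ge2^{-\nu}$. Hence $r_j\le(n+1)2^\nu\|\hat g_j\|$. For $l\ge j$, (4.2) gives
$$\mu e_l\le\sqrt{2\mu\Delta_l}\le r_j,\qquad\rho_j\le(1+\kappa)r_j.$$
By Lemma 2 it follows that $\rho_l\le5\kappa r_j$ and $\|\hat g_l\|\le6\kappa r_j$. Thus, for a variable metric cycle $j$,
$$\mu e_l\le\sqrt{2\mu\Delta_l}\le\Gamma\|\hat g_j\|,\qquad\|\hat g_l\|\le\Gamma\|\hat g_j\|\qquad(l\ge j).\tag{4.16}$$
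For a projection cycle $j$, (4.4) gives
$$\|\hat g_l\|\le\Gamma\mu e_j\qquad(l>j).\tag{4.17}$$

Fix $k$ with $\Delta_k>0$. Consider the runs among the cycles $0,\dots,k-1$, truncating the last run if necessary. To a run with first cycle $j'$ and last cycle $j''$ assign the *gain*
$$\phi=\log\big(\|\hat g_{j'}\|/\|\hat g_{j''}\|\big).$$
By Lemma 6 ii), the run has $O\big(K+\sqrt{n\max\{\phi,0\}}\big)$ cycles. Call it *long* if $\phi>\log(\Gamma^2/\theta)$. Every run that is not long has $O(K+\sqrt{nP})$ cycles.

There are only $O(nN)$ long runs. Indeed, let $j$ be the last projection cycle before a long run. By (4.16) and (4.17), for all $l\ge j''$,
$$\mu e_l\le\Gamma\|\hat g_{j''}\|<\frac\theta\Gamma\|\hat g_{j'}\|\le\theta\mu e_j .$$
If $j\in J_i$ with $i\ge1$, then every later projection cycle $l$ has $e_l<\theta e_j\le d_i$. So $j$ is the last element of $J_i$. This leaves at most $m+|J_0|=O(N)$ possibilities for $j$, and each accounts for at most $n$ runs.

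Put
$$t=\log^+\frac{\mu e_0}{\sqrt{2\mu\Delta_k}} .$$
By (4.17), the first long run starts with $\|\hat g\|\le\Gamma\mu e_0$. By (4.16), the last one ends with $\|\hat g\|\ge\sqrt{2\mu\Delta_k}/\Gamma$. From the end of one long run to the start of the next, $\|\hat g\|$ grows by a factor of at most $\Gamma$. The gains of the long runs therefore add up to at most $t+O(nNP)$. The Cauchy–Schwarz inequality gives
$$\sum_{\text{long runs}}\sqrt{n\phi}=O\big(n\sqrt{Nt}+nN\sqrt{nP}\big).$$

We now add the lengths of all runs and the number of projection cycles. Since $N=O(P)$,
$$k\le c_1nP\big(K+\sqrt{nP}\big)+c_1n\sqrt{Nt},$$
where $c_1$ depends only on $\delta_1$ and $\delta_2$. If $k$ is at least twice the first term, then $t\ge k^2/(4c_1^2n^2N)$. This proves iii).

Finally, suppose that the algorithm does not stop. There are finitely many runs and projection cycles, so the last run is infinite. By Lemma 6 iii) the iterates converge Q-superlinearly, and by part iii) of the theorem their limit is $z$. ∎

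**Remark:**

i) By Lemma 1, $\ell=O(\log\kappa+n\log(2n\Theta))$ for integer $A$. For totally unimodular matrices, which include bounds on the variables and network constraints, $P=O\big(m\kappa(n\log 2n+\log\kappa)\big)$.

ii) Part i) of the theorem does not use the Lipschitz continuity of the Hessian. It bounds the number of active set changes. No bound is asserted for the index of the last change, and iii) holds whether or not the final face has been reached. The theorem counts projections and line searches, but not the operations within them. We do not claim that the polynomials are best possible.

iii) The method of [16] does not satisfy a bound of type i). Consider the Klee–Minty problem [11] in the form given in [4, Chapter 4]: maximize $w'x=\sum_j10^{n-j}(x)_j$ subject to $x\ge0$ and
$$2\sum_{j<i}10^{i-j}(x)_j+(x)_i\le100^{i-1},\qquad i=1,\dots,n.$$
Its vertices are nondegenerate, and $\log\chi$ is polynomially bounded in $n$ by Lemma 1. From the origin, the largest coefficient rule makes $2^n-1$ pivots without ties.

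Take $F(x)=\frac12\|x-tw\|^2$, so that $\kappa=1$ and $L=0$. At each vertex $\hat g_j=0$, and the multipliers equal $t$ times the reduced costs, plus terms independent of $t$. For large $t$ the method of [16], applied to the constraints as written, thus selects the same edge as the simplex rule. Every admissible step is at least $(1-\delta_2)g_j's_j/\|s_j\|^2$, which exceeds $\sigma_j^*$ for large $t$. That method therefore changes its active set $2^n-1$ times.

## REFERENCES

[1] I. M. Bomze, F. Rinaldi and D. Zeffiro, "Active set complexity of the away-step Frank–Wolfe algorithm", SIAM J. Optim. 30 (2020), 2470–2500.

[2] J. V. Burke and J. J. Moré, "Exposing constraints", SIAM J. Optim. 4 (1994), 573–595.

[3] R. H. Byrd and J. Nocedal, "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization", SIAM J. Numer. Anal. 26 (1989), 727–739.

[4] V. Chvátal, "Linear Programming", Freeman, 1983.

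[5] D. Goldfarb, "Extension of Davidon's variable metric method to maximization under linear inequality and equality constraints", SIAM J. Appl. Math. 17 (1969), 739–764.

[6] F. Granot and J. Skorin-Kapov, "Towards a strongly polynomial algorithm for strictly convex quadratic programs: an extension of Tardos' algorithm", Mathematical Programming 46 (1990), 225–236.

[7] W. W. Hager and H. Zhang, "An active set algorithm for nonlinear optimization with polyhedral constraints", arXiv:1606.01992.

[8] A. J. Hoffman, "On approximate solutions of systems of linear inequalities", J. Res. Nat. Bur. Standards 49 (1952), 263–265. (The estimate of $\|v-w\|$ in Lemma 4 is an instance of Hoffman's bound.)

[9] Q. Jin, R. Jiang and A. Mokhtari, "Non-asymptotic global convergence analysis of BFGS with the Armijo–Wolfe line search", Advances in Neural Information Processing Systems 37 (2024).

[10] Q. Jin and H. Yu, "Global complexity of quasi-Newton method for linear equality constrained problem", arXiv:2612.40203.

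[11] V. Klee and G. J. Minty, "How good is the simplex algorithm?", in: Inequalities III, Academic Press, 1972, 159–175.

[12] J. Kumada, N. Marumo and A. Takeda, "Optimal curvature pairs for BFGS: global superlinear and doubly exponential convergence", arXiv:2612.45875.

[13] J. J. Moré and G. Toraldo, "On the solution of large quadratic programming problems with bound constraints", SIAM J. Optim. 1 (1991), 93–113.

[14] J. Nutini, M. Schmidt and W. Hare, "'Active-set complexity' of proximal gradient: how long does it take to find the sparsity pattern?", Optimization Letters 13 (2019), 645–655.

[15] M. J. D. Powell, "Some global convergence properties of a variable metric algorithm for minimization without exact line searches", in: Nonlinear Programming, SIAM–AMS Proceedings 9 (1976), 53–72.

[16] K. Ritter, "A variable metric method for linearly constrained minimization problems", TSR #1798, Mathematics Research Center, University of Wisconsin, 1977.

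[17] A. Rodomanov, "Global complexity analysis of BFGS", arXiv:2404.15051.

[18] A. Rodomanov and Yu. Nesterov, "New results on superlinear convergence of classical quasi-Newton methods", arXiv:2004.14866.

[19] É. Tardos, "A strongly polynomial algorithm to solve combinatorial linear programs", Operations Research 34 (1986), 250–256.

[20] S. A. Vavasis and Y. Ye, "A primal-dual interior point method whose running time depends only on the constraint matrix", Mathematical Programming 74 (1996), 79–120.

[21] S. Wang, J. Fadili and P. Ochs, "Global non-asymptotic super-linear convergence rates of regularized proximal quasi-Newton methods on non-smooth composite problems", arXiv:2410.11676.
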